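# Beyond Two Teachers: The Exact Leading-Order Price of KL-Weighted On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-MOPD (Yang et al., 2026) merges single-objective generative recommenders by weighting each teacher, at each token position, by its KL divergence from the initial student. Its authors prove a gain over uniform weights for two teachers under strong KL regularization, and leave three or more teachers open. We settle this question in their model, to leading order in the same regime. With $m$ teachers, the total amount by which the KL-MOPD student trails the specialists is at most $m/(2\sqrt{m-1})$ times the amount under uniform weights. This factor is attained, and it equals one only for $m=2$.

Changing the discrepancy measure cannot help. Every rule that normalizes per-teacher scores and keeps the two-teacher gain pays at least the same factor. Such a rule can keep a fraction $\theta$ of that gain with a factor bounded in $m$ if and only if $\theta\le 1/2$. We also construct catalogs on which KL-MOPD lowers every objective below its initial value. For independent objectives, this can happen at leading order exactly when $m\ge6$. Finally, one teacher-to-consensus divergence per teacher restores the leading-order guarantee for all $m$.

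## 1 Introduction

A generative recommender produces an item as a sequence of semantic tokens [2]. One way to serve several objectives is to train a teacher for each and merge the teachers by *multi-objective on-policy distillation* (MOPD) [3, 4]. This requires deciding how much each teacher counts at each token.

**KL-Weighted Distillation.** Vanilla MOPD weights the teachers equally. Yang et al. [1] propose KL-MOPD, whose weights are proportional to the initial student–teacher KL divergences at each position. For two teachers, they show that its improvement in the joint objective has a nonnegative leading term. They list the extension to more teachers as an open direction. A platform that tracks clicks, purchases and dwell time already needs it.

**Challenges Beyond Two Teachers.** Consider a uniform binary token $y=\pm1$ that changes objective $j$ by $z_jy$. Under strong regularization, the divergence of teacher $j$ is nearly proportional to $z_j^2$. KL-MOPD therefore moves the student according to the sign of $\sum_jz_j^3$, while the joint objective calls for the sign of $\sum_jz_j$. These signs agree for two numbers, but they differ for $(3,-2,-2)$. This raises two questions:

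- *How much can KL-MOPD lose*, over all catalogs and all token assignments?
- *Can a better discrepancy measure avoid the loss* and still keep the two-teacher gain?

**Our Approach.** We measure a student by its *specialist gap*: how far it trails each teacher on that teacher's objective, summed over teachers. We then bound the ratio of a rule's gap to the gap of vanilla MOPD. All ratios are taken to leading order under strong regularization.

> **Our Contributions**
>
> - We prove that the worst-case ratio of KL-MOPD is exactly $m/(2\sqrt{m-1})$ (Theorem 3.1).
> - We prove the same lower bound for every per-teacher score that keeps the two-teacher gain. For scores that keep a fraction $\theta$ of it, we find the optimal ratio within an additive one, and exactly to leading order as $m\to\infty$ (Theorems 3.2 and 3.3).
> - We give a rule outside this class that keeps the full gain and has ratio one for all $m$ (Theorem 3.4).
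> - We show that KL-MOPD can lower all objectives at once. This happens with three conflicting objectives at every regularization strength, and with six independent objectives under strong regularization (Theorems 4.1 and 4.2).

## 2 Preliminaries

### 2.1 Task Formulation

We use the model of [1] with $m\ge2$ objectives. An *instance* consists of a request distribution $\mathcal X$, a finite catalog of token sequences $y=(y_1,\dots,y_T)$, an initial student $\pi_0(y|x)$ that is positive on the catalog, and objectives $u_1,\dots,u_m$ with values in $[0,L]$. For a regularization strength $\beta>0$, teacher $j$ is

$$\pi_j(y|x)\propto\pi_0(y|x)\exp(u_j(x,y)/\beta).$$

The goal is a large joint objective $J(\pi)=\mathbb E_\pi[\sum_ju_j]$, where $\mathbb E_\pi$ averages over $x\sim\mathcal X$ and $y\sim\pi(\cdot|x)$. We write $\mathbb E_0$ for $\mathbb E_{\pi_0}$ and $s_t=(x,y_{<t})$. Adding a constant to an objective changes none of our comparisons, so our examples use signed objectives.

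### 2.2 Weighted On-Policy Distillation

**Students.** Given a probability vector $\alpha_t=(\alpha_{j,t})_j$ for each position, the student is

$$\pi_\alpha(y_t|s_t)\propto\prod_j\pi_j(y_t|s_t)^{\alpha_{j,t}}.$$

This is the policy analyzed in [1], and it minimizes the weighted reverse KL at each prefix. The minimizer of the full rollout loss instead normalizes the product over all positions once per request (cf. [9]). All our results hold for both versions.

**KL-MOPD.** Vanilla MOPD, denoted $\mathrm U$, sets $\alpha_{j,t}=1/m$. KL-MOPD, denoted $\mathrm{KL}$, sets $\alpha_{j,t}\propto d_{j,t}$, where

$$d_{j,t}=\mathbb E_0\big[\mathbb D_{\mathrm{KL}}(\pi_0(\cdot|s_t)\,\|\,\pi_j(\cdot|s_t))\big].$$

Whenever the quantities being normalized all vanish, we use uniform weights.

**Specialist Gap.** Define

$$G(\alpha)=\sum_j\big(\mathbb E_{\pi_j}[u_j]-\mathbb E_{\pi_\alpha}[u_j]\big).$$

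Then $G(\mathrm U)-G(\alpha)=J(\pi_\alpha)-J(\pi_{\mathrm U})$. For $m=2$, the main theorem of [1] states that

$$G(\mathrm U)-G(\mathrm{KL})\ge\beta S_{\mathrm{KL}}-\frac{D_TL^3}{\beta^2},\qquad S_{\mathrm{KL}}=\sum_t\frac{(d_{1,t}-d_{2,t})^2}{d_{1,t}+d_{2,t}}.\tag{2.1}$$

Here $D_T$ depends only on $T$, and we read $0/0$ as $0$.

### 2.3 Measuring a Weighting Rule

The chain rule and Hoeffding's lemma give $S_{\mathrm{KL}}\le\sum_{j,t}d_{j,t}\le L^2/(4\beta^2)$. Hence (2.1) certifies a gain only when $\beta>4D_TL$. We accordingly fix an instance and let $\beta\to\infty$. In this regime all gaps are $O(1/\beta)$.

**Gain and Ratio.** A weighting rule $\mathcal A$ *keeps a fraction $\theta$ of the gain* if, on every two-teacher instance,

$$G(\mathrm U)-G(\mathcal A)\ge\theta\beta S_{\mathrm{KL}}-o(1/\beta).$$

Its *gap ratio* $R_m(\mathcal A)$ is the infimum of all $R\ge0$ such that, on every $m$-teacher instance,

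$$G(\mathcal A)\le R\,G(\mathrm U)+o(1/\beta).$$

Thus $R_m\le1$ means that the rule never loses to vanilla MOPD at leading order.

**Score Rules.** A *score rule* sets

$$\alpha_{j,t}\propto\phi(t,\beta,\mathcal X,\pi_0,\pi_j)$$

for an arbitrary function $\phi\ge0$. We assume no continuity, monotonicity or homogeneity. The restriction is that all teachers are scored by the same function, which does not see the other teachers or their number. This class contains KL-MOPD, as well as weights proportional to the item-wise KL, squared-error and top-$K$ discrepancies from the ablation study of [1].

## 3 Methodology and Analysis

We analyze KL-MOPD in Section 3.1 and all score rules in Section 3.2, and give a corrected rule in Section 3.3. Proofs are in Appendix A.

### 3.1 Analysis of KL-MOPD

> **Theorem 3.1** (*Exact Gap Ratio of KL-MOPD*). Let $K_m=\dfrac{m}{2\sqrt{m-1}}$. For every instance and every $\beta>0$,
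> $$|G(\mathrm{KL})|\le K_m\,G(\mathrm U)+\frac{C_{m,T}L^3}{\beta^2},$$
> where $C_{m,T}$ depends only on $m$ and $T$. Moreover, $R_m(\mathrm{KL})=K_m$.
>
> For $m\ge3$, there are two instances with identical discrepancies $d_{j,t}$ on which $G(\mathrm{KL})/G(\mathrm U)$ tends to $K_m$ and to $-K_m$, respectively, as $\beta\to\infty$.

The value $K_2=1$ recovers the sign of the leading term in (2.1). Beyond that, $K_3\approx1.06$, $K_5=5/4$ and $K_{10}=5/3$, and $K_m$ grows like $\sqrt m/2$. The last statement shows that the measured discrepancies cannot distinguish the method's best case from its worst.

### 3.2 Analysis of Score Rules

For $0<\theta\le1$, define

$$\rho_m(\theta)=\max_{0\le\eta\le1}\frac{m\,(\eta+\eta^{2\theta})}{(1+\eta)\,(1+(m-1)\eta^{2\theta})}.$$

> **Theorem 3.2** (*Lower Bound for Every Score*). No weighting rule keeps a fraction $\theta>1$ of the gain. If a score rule keeps a fraction $\theta\in(0,1]$, then $R_m\ge\rho_m(\theta)$ for every $m$. In particular, $\rho_m(1)=K_m$.

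Among score rules that satisfy (2.1), KL-MOPD therefore has the smallest gap ratio for every $m$. A smaller ratio requires giving up part of the two-teacher gain. The *power rule* $\mathrm P_\theta$, with $\alpha_{j,t}\propto d_{j,t}^{\theta}$, makes this exchange almost optimally.

> **Theorem 3.3** (*Matching Upper Bound*). For $0<\theta\le1$, the rule $\mathrm P_\theta$ keeps a fraction $\theta$ of the gain, and $R_m(\mathrm P_\theta)\le\rho_m(\theta)+1$. Furthermore:
>
> (i) If $\theta>1/2$, then as $m\to\infty$ both $\rho_m(\theta)$ and $R_m(\mathrm P_\theta)$ equal
> $$(1+o(1))\,\frac{(2\theta-1)^{1-1/(2\theta)}}{2\theta}\;m^{1-1/(2\theta)}.$$
>
> (ii) If $\theta\le1/2$, then both are at most
> $$\rho_\infty(\theta)=\sup_{0<\eta\le1}\frac{1+\eta^{1-2\theta}}{1+\eta}\le2,$$
> and both tend to $\rho_\infty(\theta)$ as $m\to\infty$.

One half is thus the largest fraction that a score rule can keep with a ratio bounded in $m$. Weights proportional to $\sqrt{d_{j,t}}$ keep this fraction with ratio at most $2$. Since $\rho_\infty(1/2)=2$, no score rule does so with a smaller bound valid for all $m$.

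### 3.3 Consensus-Corrected Distillation

A teacher can be far from the initial student because it strengthens a shared preference or because it opposes the other teachers. Comparing the teachers with each other separates these cases.

Let $\bar\pi(\cdot|s_t)$ be the normalized geometric mean of the teachers' next-token distributions. Put

$$e_{j,t}=\mathbb E_0\big[\mathbb D_{\mathrm{KL}}(\bar\pi(\cdot|s_t)\,\|\,\pi_j(\cdot|s_t))\big],\qquad\delta_t=\sum_kd_{k,t}.$$

The rule $\mathrm C$ takes $\alpha_t$ to be the Euclidean projection of $\big((d_{j,t}-e_{j,t})/\delta_t\big)_j$ onto the probability simplex, with uniform weights if $\delta_t=0$. It needs only the next-token distributions already used to compute $d_{j,t}$.

> **Theorem 3.4** (*Joint Objective Improvement for Any Number of Teachers*). On every fixed instance, as $\beta\to\infty$,
> $$G(\mathrm U)-G(\mathrm C)\ge\beta m\sum_t\delta_t\sum_j\Big(\alpha_{j,t}-\frac1m\Big)^2-o(1/\beta).$$
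> The rule $\mathrm C$ keeps the full two-teacher gain, and $R_m(\mathrm C)=1$ for every $m$.

## 4 Examples

A ratio slightly above one can be enough to turn an improvement over $\pi_0$ into a decline.

**Conflicting Objectives.** The first example has eight items and involves no limit in $\beta$.

> **Theorem 4.1** (*Reversal with Three Teachers*). Take one request, let $\pi_0$ be uniform on $\{-1,1\}^3$, and let $u_j(y)=3y_j-2\sum_{k\ne j}y_k$. For every $\beta>0$, there is $c>0$ such that
> $$\pi_{\mathrm{KL}}(y)\propto\exp\Big(-c\sum_ju_j(y)\Big).$$
> Compared with $\pi_0$, KL-MOPD strictly lowers all three objectives, and vanilla MOPD strictly raises all three.

The student here ranks the catalog in exactly the reverse order of the joint objective.

**Independent Objectives.** Semantic tokens can also create conflict between objectives that are unrelated at the item level. Theorem 3.1 determines how many teachers this takes.

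> **Theorem 4.2** (*Threshold at Six Teachers*).
>
> (i) Suppose that the objectives are pairwise uncorrelated under $\pi_0(\cdot|x)$ for each $x$, and let $\mathcal V=\sum_j\mathbb E_x\mathrm{Var}_{\pi_0(\cdot|x)}[u_j]$. Then
> $$J(\pi_{\mathrm{KL}})-J(\pi_0)\ge\Big(1-\frac{\sqrt{m-1}}2\Big)\frac{\mathcal V}{\beta}-O(\beta^{-2}).$$
> The leading term is nonnegative for $m\le5$.
>
> (ii) For each $m\ge6$, there is a catalog with $m$ independent objectives and $2m$ tokens per item, together with two orders of these tokens. In the first order, KL-MOPD matches every teacher on its own objective for all $\beta$. In the second, it is strictly worse than $\pi_0$ on every objective for all sufficiently large $\beta$.

## 5 Related Work

**Discrepancy-Based Weighting.** The closest result is the two-teacher theorem of Yang et al. [1]. The model and the expansion in objective increments are theirs, and Lemma A.1 adapts their lemmas to $m$ teachers. Open-MOPD [5] and TrustMOPD [6] also allocate supervision by policy discrepancies. TrustMOPD normalizes powers of calibrated scores and reports how much of the gap to the specialists it closes. CA-MOPD [7] shows empirically that a discrepancy can persist without a capability deficit. Agreement among teachers is used in [8, 9]. We know of no earlier worst-case ratio for such rules, and of no lower bound over all scores.

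**Theory of Multi-Teacher Distillation.** Di et al. [10] characterize forward-KL and reverse-KL targets and show that a misleading teacher can suppress correct responses. Their reverse-KL weights come from the teachers' context distributions. We ask how well the weights can be chosen.

**Choice Theory.** Score rules have the form of Luce's choice model [11]. The mechanism behind Theorem 4.1 is familiar in that field. Tversky [12] showed that nonlinear sums of attribute differences can be transitive with two attributes but not with three. Kőszegi and Szeidl [13] showed that weighting attributes by their range favors concentrated advantages.

**Matrix Inequalities.** Step (A.6) below is a vector form of Wilkins's skewness bound [14], obtained by the trace method of Wolkowicz and Styan [15]. The positive semidefiniteness used in Lemma A.3 is due to Kwong [16]. We include proofs of both facts.

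## 6 Conclusion and Future Directions

Under strong regularization, the two-teacher guarantee of KL-MOPD extends to $m$ teachers with the exact factor $m/(2\sqrt{m-1})$. No per-teacher score improves this factor while keeping the guarantee. Square-root weights reduce the factor to at most two and keep half the gain. A consensus correction removes the factor and keeps the whole gain.

Our results concern exact distillation targets and expected objectives. They do not cover restricted students or beam search, and we report no experiments. Two questions remain open: (i) whether $R_m(\mathrm P_\theta)=\rho_m(\theta)$ for all $m$ when $\theta<1$, which we prove only within an additive one, and (ii) what replaces the gap ratio under weak regularization.

## References

[1] W. Yang, Y. Wang, Y. Gao, H. Deng, J. Hu, J. Cao, J. Chen. KL-MOPD: Discrepancy-aware multi-objective on-policy distillation for generative recommendation. arXiv:2610.36973, 2026.

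[2] S. Rajput et al. Recommender systems with generative retrieval. NeurIPS, 2023.

[3] R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.

[4] W. Ma et al. MOPD: Multi-teacher on-policy distillation for capability integration in LLM post-training. arXiv:2606.30406, 2026.

[5] H. Gao et al. Open-MOPD: Diagnosing and fixing capability imbalance in multi-teacher on-policy distillation. arXiv:2608.19098, 2026.

[6] J. Sun et al. Distill what you trust: Reliability-aware multi-teacher on-policy distillation. arXiv:2609.23697, 2026.

[7] X. Yang, L. Gai, J. Wang, X. Zhang. Beyond policy discrepancy: Capability-aware multi-teacher on-policy distillation. arXiv:2610.26950, 2026.

[8] W. Lin et al. Do we really need KL divergence for on-policy distillation of large language models? arXiv:2609.33791, 2026.

[9] Y. Luo et al. Every token needs its own teacher: Multi-teacher adaptive on-policy self-distillation. arXiv:2610.40574, 2026.

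[10] Q. Di et al. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666, 2026.

[11] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[12] A. Tversky. Intransitivity of preferences. *Psychological Review* 76, 1969.

[13] B. Kőszegi, A. Szeidl. A model of focusing in economic choice. *Quarterly Journal of Economics* 128, 2013.

[14] J. E. Wilkins. A note on skewness and kurtosis. *Annals of Mathematical Statistics* 15, 1944.

[15] H. Wolkowicz, G. P. H. Styan. Bounds for eigenvalues using traces. *Linear Algebra and its Applications* 29, 1980.

[16] M. K. Kwong. Some results on matrix monotone functions. *Linear Algebra and its Applications* 118, 1989.

## Appendix A: Proofs

**Proof Overview.** Lemma A.1 reduces the specialist gap to a function of $m$ vectors at each position. Lemmas A.2 and A.3 bound this function for KL weights and power weights. The lower bound applies the two-teacher guarantee along a chain of teachers, which constrains any score.

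### A.1 Preliminary Results

**Notation.** Let $n=m-1$ and $\langle f,f'\rangle=\mathbb E_0[ff']$. Define the objective increments

$$X_{j,t}=\mathbb E_0[u_j\mid s_t,y_t]-\mathbb E_0[u_j\mid s_t].$$

The maps $u_j\mapsto X_{j,t}$ are orthogonal projections onto mutually orthogonal subspaces, and $\sum_tX_{j,t}=u_j-\mathbb E_0[u_j\mid x]$. At a fixed position we drop $t$ and write

$$v_j=\|X_j\|^2,\quad V=\sum_jv_j,\quad\bar X=\frac1m\sum_jX_j,\quad Z_j=X_j-\bar X,\quad Q=\sum_j\|Z_j\|^2=V-m\|\bar X\|^2.$$

For weights $\alpha$, put $M=\sum_j\alpha_jX_j$ and $g=\sum_k\langle X_k-M,X_k\rangle$. Expanding around $\bar X$ gives

$$g=Q-m\sum_j\alpha_j\langle Z_j,\bar X\rangle.\tag{A.1}$$

Expanding over pairs of teachers gives

$$g=\sum_{j<k}\big[\alpha_jv_k+\alpha_kv_j-(\alpha_j+\alpha_k)\langle X_j,X_k\rangle\big].\tag{A.2}$$

Uniform weights give $g=Q$. A position with $V=0$ has $g=Q=0$ for all weights.

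> **Lemma A.1** (*Leading-Order Expansion*). Let $L=1$ and $\beta\ge1$. For all weights, with constants depending only on $m$ and $T$,
> $$2\beta^2d_{j,t}=v_{j,t}+O(1/\beta),\qquad2\beta^2e_{j,t}=\|Z_{j,t}\|^2+O(1/\beta),$$
> $$\beta\big(\mathbb E_{\pi_\alpha}[u_k]-\mathbb E_0[u_k]\big)=\sum_t\langle M_t,X_{k,t}\rangle+O(1/\beta),\qquad\beta G(\alpha)=\sum_tg_t+O(1/\beta).$$

Replacing $(u,\beta)$ by $(u/L,\beta/L)$ leaves the teachers unchanged. Hence these expansions also hold on any fixed instance as $\beta\to\infty$.

*Proof.* We have

$$\frac{\pi_j(y_t|s_t)}{\pi_0(y_t|s_t)}=\frac{\mathbb E_0[\exp(u_j/\beta)\mid s_t,y_t]}{\mathbb E_0[\exp(u_j/\beta)\mid s_t]}=\exp\big(X_{j,t}/\beta+O(\beta^{-2})\big).$$

The weighted geometric mean of these ratios is $\exp(M_t/\beta+O(\beta^{-2}))$. Since $\mathbb E_0[M_t\mid s_t]=0$, every normalizer in either version of the student is $\exp(O(\beta^{-2}))$. Therefore

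$$\frac{\pi_\alpha(y|x)}{\pi_0(y|x)}=1+\frac1\beta\sum_tM_t+O(\beta^{-2}).$$

The third formula follows from $\langle M_t,u_k\rangle=\langle M_t,X_{k,t}\rangle$. Teacher $k$ is the student that puts all weight on $k$, so subtraction gives the fourth.

For the first two, let $p$ and $p\exp(h)$ be probability vectors with $h=O(1/\beta)$. Then

$$\mathbb D_{\mathrm{KL}}(p\,\|\,p\exp(h))=\mathbb E_p[\exp(h)-1-h]=\tfrac12\mathbb E_p[h^2]+O(\beta^{-3}).$$

For $d_{j,t}$, take $p=\pi_0(\cdot|s_t)$ and $h=X_{j,t}/\beta+O(\beta^{-2})$. For $e_{j,t}$, take $p=\bar\pi(\cdot|s_t)=\pi_0(\cdot|s_t)(1+O(1/\beta))$ and $h=Z_{j,t}/\beta+O(\beta^{-2})$. ∎

**Two Teachers.** For $m=2$, we have $\langle Z_1,\bar X\rangle=(v_1-v_2)/4$. By (A.1) and Lemma A.1,

$$Q-g=\tfrac12(\alpha_1-\alpha_2)(v_1-v_2),\qquad\beta^2S_{\mathrm{KL}}\to\sum_{t:V_t>0}\frac{(v_{1,t}-v_{2,t})^2}{2V_t}.\tag{A.3}$$

**Two-Item Instances.** Let $\mathcal I(z_1,\dots,z_m)$ have one request, one uniform token $y=\pm1$, and objectives $u_j=z_jy$. Then $X_j=z_jy$ and $d_j=\log\cosh(z_j/\beta)$.

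On $\mathcal I(-1,\eta,\dots,\eta)$ with $\eta>-1$, take weights proportional to $(1,\omega,\dots,\omega)$. Formula (A.2) gives $g=n(1+\eta)(\eta+\omega)/(1+n\omega)$. Setting $\omega=1$ gives $Q=n(1+\eta)^2/m>0$. Hence

$$\frac gQ=\frac{m(\eta+\omega)}{(1+\eta)(1+n\omega)}=1+\frac{(n\eta-1)(1-\omega)}{(1+\eta)(1+n\omega)}.\tag{A.4}$$

At $\eta=1/n$ we have $\bar X=0$, so (A.1) gives $g=Q$ for all weights. Thus every rule has $R_m\ge1$.

### A.2 Proof of Theorem 3.1

> **Lemma A.2** (*Sharp Inequality for KL Weights*). If $V>0$ and $\alpha_j=v_j/V$, then $|g|\le K_mQ$.

*Proof.* Put $b_j=\sqrt m\,\langle Z_j,\bar X\rangle$ and $B=(\sum_jb_j^2)^{1/2}$. Then $\sum_jb_j=0$ and $v_j=\|\bar X\|^2+2b_j/\sqrt m+\|Z_j\|^2$. Substituting into (A.1) gives

$$Vg=VQ-2B^2-\sqrt m\sum_jb_j\|Z_j\|^2.\tag{A.5}$$

**Bounding the Last Term.** Let $P=I-\mathbf 1\mathbf 1^\top/m$. Consider $A=P\,\mathrm{diag}(b)\,P$ on the $(m-1)$-dimensional space $\mathbf 1^\perp$. Since $\sum_jb_j=0$,

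$$\operatorname{tr}A=0,\qquad\operatorname{tr}A^2=\frac{m-2}mB^2.$$

Each eigenvalue $\lambda$ is minus the sum of the other $m-2$. By Cauchy–Schwarz, $\lambda^2\le(m-2)(\operatorname{tr}A^2-\lambda^2)$, so $|\lambda|\le(m-2)B/\sqrt{mn}$.

Expand the $Z_j$ in an orthonormal basis of their span. Each coordinate gives a vector in $\mathbf 1^\perp$, because $\sum_jZ_j=0$. Applying the eigenvalue bound to each of these vectors and summing yields

$$\Big|\sqrt m\sum_jb_j\|Z_j\|^2\Big|\le\gamma QB,\qquad\gamma=\frac{m-2}{\sqrt{m-1}}.\tag{A.6}$$

**Combining the Terms.** Cauchy–Schwarz gives $B^2\le m\|\bar X\|^2Q=(V-Q)Q$. Hence $\Delta:=VQ-Q^2-B^2\ge0$. By (A.5), (A.6) and Cauchy–Schwarz in the plane,

$$V|g|\le\Delta+|Q^2-B^2|+\frac\gamma2\cdot2QB\le\Delta+\sqrt{1+\gamma^2/4}\;(Q^2+B^2).$$

Since $\sqrt{1+\gamma^2/4}=K_m\ge1$, the right side is at most $K_mVQ$. ∎

*Proof of Theorem 3.1.* By scaling, assume $L=1$. For $\beta<1$, the inequality follows from $|G|\le m$.

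Let $\beta\ge1$. The KL weights satisfy $\alpha_j\sum_kd_k=d_j$, so Lemma A.1 gives $\alpha_jV-v_j=O(1/\beta)$. Also, $g=V-\sum_j\alpha_j\langle X_j,m\bar X\rangle$ and $|\langle X_j,m\bar X\rangle|\le mV$. At a position with $V>0$, replacing $\alpha_j$ by $v_j/V$ therefore changes $g$ by $O(1/\beta)$. Lemmas A.1 and A.2 now give

$$\beta|G(\mathrm{KL})|\le K_m\sum_tQ_t+O(1/\beta)=K_m\beta G(\mathrm U)+O(1/\beta).$$

For sharpness, use $\mathcal I(-1,\eta,\dots,\eta)$. Here $\omega\to\eta^2$, and (A.4) tends to $m\eta/(1+n\eta^2)$. This equals $K_m$ at $\eta=1/\sqrt n$. For $m\ge3$, it equals $-K_m$ at $\eta=-1/\sqrt n$. The two instances have the same discrepancies because $\cosh$ is even. ∎

### A.3 Proof of Theorem 3.2

Suppose that a rule keeps a fraction $\theta>0$. On $\mathcal I(z,z')$ with $|z|>|z'|>0$, formula (A.3) gives

$$\liminf_{\beta\to\infty}(\alpha_1-\alpha_2)\ge\theta\,\frac{z^2-z'^2}{z^2+z'^2}=\theta\tanh\ell,\qquad\ell=\log|z/z'|.$$

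The left side is at most one and $\ell$ is arbitrary, so $\theta\le1$.

**Chaining the Scores.** For a score rule, let $\phi_\beta(z)$ be the score of the teacher with objective $zy$. This number is the same in every two-item instance containing that teacher. The last display implies that $\phi_\beta(z)>0$ for large $\beta$, and that

$$\limsup_{\beta\to\infty}\frac{\phi_\beta(z')}{\phi_\beta(z)}\le\frac{1-\theta\tanh\ell}{1+\theta\tanh\ell}.$$

Fix $\eta\in(0,1)$ and an integer $N\ge1$. Apply this bound to the $N$ consecutive pairs in the sequence $-1,\eta^{1/N},\eta^{2/N},\dots,\eta$. Each pair has $\ell=N^{-1}\log(1/\eta)$. Multiplying the bounds, we find that $\omega_\beta=\phi_\beta(\eta)/\phi_\beta(-1)$ satisfies

$$\limsup_{\beta\to\infty}\omega_\beta\le\Big(\frac{1-\theta\tanh\ell}{1+\theta\tanh\ell}\Big)^N.$$

Letting $N\to\infty$ gives $\limsup_\beta\omega_\beta\le\eta^{2\theta}$.

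**Passing to $m$ Teachers.** On $\mathcal I(-1,\eta,\dots,\eta)$, the rule uses weights proportional to $(1,\omega_\beta,\dots,\omega_\beta)$. For $1/n<\eta<1$, the expression (A.4) decreases in $\omega$. Hence $R_m$ is at least its value at $\omega=\eta^{2\theta}$. For all other $\eta\in[0,1]$, that value is at most $1\le R_m$. Maximizing over $\eta$ gives $R_m\ge\rho_m(\theta)$.

Finally, $\rho_m(1)=\max_{0\le\eta\le1}m\eta/(1+n\eta^2)=K_m$. ∎

### A.4 Proof of Theorem 3.3

Put $q=2\theta$ and define

$$c(\eta)=\frac{\eta+\eta^q}{1+\eta},\qquad\bar\rho_m=\max_{0\le\eta\le1}\frac{1+n\,c(\eta)}{1+n\eta^q}\ge1.$$

> **Lemma A.3** (*Inequality for Power Weights*). If $V>0$, $0<\theta\le1$ and $\alpha_j\propto v_j^\theta$, then $g\le\bar\rho_mQ$.

*Proof.* Let $\sigma_j=\|X_j\|$, $w_j=\sigma_j^q$ and $W=\sum_jw_j$. Set

$$c_{jk}=\frac{w_j\sigma_k+w_k\sigma_j}{\sigma_j+\sigma_k},$$

with $c_{jk}=0$ if both norms vanish. In particular, $c_{jj}=w_j$.

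**Comparing Pairs.** Direct expansion gives

$$c_{jk}\|X_j-X_k\|^2-\big[w_jv_k+w_kv_j-(w_j+w_k)\langle X_j,X_k\rangle\big]=\frac{(w_j-w_k)(\sigma_j-\sigma_k)}{\sigma_j+\sigma_k}\big(\sigma_j\sigma_k+\langle X_j,X_k\rangle\big).$$

The right side is nonnegative. By (A.2),

$$Wg\le\sum_{j<k}c_{jk}\|Z_j-Z_k\|^2=\sum_j\|Z_j\|^2\sum_kc_{jk}-\sum_{j,k}c_{jk}\langle Z_j,Z_k\rangle.\tag{A.7}$$

**Dropping the Last Sum.** The matrix $(c_{jk})$ is positive semidefinite. For $q=2$, it equals $(\sigma_j\sigma_k)$. For $0<q<2$, there is $C_q>0$ such that $\sigma^q=C_q\int_0^\infty\frac{\sigma^2}{\sigma^2+\tau^2}\tau^{q-1}d\tau$ for all $\sigma\ge0$. Consequently,

$$c_{jk}=C_q\int_0^\infty\frac{\sigma_j^2\sigma_k^2+\tau^2\sigma_j\sigma_k}{(\sigma_j^2+\tau^2)(\sigma_k^2+\tau^2)}\,\tau^{q-1}d\tau.$$

For each $\tau$, the integrand is a sum of two positive semidefinite matrices of rank one. The last sum in (A.7) is therefore nonnegative.

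**Bounding the Row Sums.** If $\sigma_j=0$, row $j$ vanishes. Otherwise put $\eta_k=\sigma_k/\sigma_j$, so that $c_{jk}=w_jc(\eta_k)$ and $w_k=w_j\eta_k^q$. The inequality

$$1+n\,c(\eta)\le\bar\rho_m(1+n\eta^q)$$

holds for $\eta\le1$ by definition, and for $\eta>1$ because then $c(\eta)\le\eta^q$. Average it over $\eta=\eta_k$ for the $n$ indices $k\ne j$, and multiply by $w_j$. This gives $\sum_kc_{jk}\le\bar\rho_mW$. Substituting into (A.7) proves the lemma. ∎

*Proof of Theorem 3.3.* At positions with $V>0$, the weights of $\mathrm P_\theta$ tend to $v_j^\theta/\sum_kv_k^\theta$. Hence $R_m(\mathrm P_\theta)\le\bar\rho_m$. Since $1+nc(\eta)\le1+mc(\eta)$, we also have $\bar\rho_m\le\rho_m(\theta)+1$.

For two teachers with $v_1\ge v_2$, put $\ell=\frac12\log(v_1/v_2)\in[0,\infty]$. By concavity of $\tanh$, the limiting weights satisfy

$$\alpha_1-\alpha_2=\tanh(\theta\ell)\ge\theta\tanh\ell=\theta(v_1-v_2)/V.$$

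By (A.3), the rule keeps a fraction $\theta$. Theorem 3.2 then gives $R_m(\mathrm P_\theta)\ge\rho_m(\theta)$.

(i) Let $q>1$. Then

$$\frac{m\eta}{(1+\eta)(1+n\eta^q)}\le\frac{m\,c(\eta)}{1+n\eta^q}\le\frac{m\eta}{1+n\eta^q}+2.$$

The function $\eta/(1+n\eta^q)$ has maximum $n^{-1/q}(q-1)^{1-1/q}/q$ over $\eta\ge0$. It is attained at $\eta=((q-1)n)^{-1/q}$, which tends to zero. This gives the stated asymptotics for $\rho_m(\theta)$, and hence for $R_m(\mathrm P_\theta)$.

(ii) Let $q\le1$. On $[0,1]$ we have $c(\eta)\le\rho_\infty(\theta)\eta^q$, and $\rho_\infty(\theta)\ge1$. Thus $\bar\rho_m\le\rho_\infty(\theta)$. For each fixed $\eta\in(0,1]$, the quantity $mc(\eta)/(1+n\eta^q)$ tends to $c(\eta)/\eta^q$. Therefore $\liminf_m\rho_m(\theta)\ge\rho_\infty(\theta)$. ∎

### A.5 Proof of Theorem 3.4

By Lemma A.1, $\beta^2\delta_t\to V_t/2$. Positions with $V_t=0$ thus contribute $o(1/\beta)$ to both sides. At any other position,

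$$\frac{d_j-e_j}\delta\to\frac{\|\bar X\|^2}V+a_j,\qquad a_j=\frac{2\langle Z_j,\bar X\rangle}V,\qquad\sum_ja_j=0.$$

Projection onto the simplex is continuous and is unaffected by adding a multiple of $\mathbf 1$. The weights therefore tend to the projection $\alpha^*$ of $\mathbf 1/m+a$. The optimality condition for this projection, tested at $\mathbf 1/m$, is

$$(\mathbf 1/m+a-\alpha^*)\cdot(\mathbf 1/m-\alpha^*)\le0.$$

Together with (A.1), it shows that the limiting weights satisfy

$$Q-g=\frac{mV}2\,a\cdot(\alpha^*-\mathbf 1/m)\ge\frac{mV}2\sum_j(\alpha_j^*-1/m)^2.$$

Summing over positions and applying Lemma A.1 proves the inequality. It follows that $R_m(\mathrm C)\le1$, and every rule has $R_m\ge1$.

For $m=2$, we have $1/2+a_j=v_j/V$, which already lies in the simplex. By (A.3), the rule keeps the full gain. ∎

### A.6 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* All teachers are product distributions, so the two versions of the student coincide. At position $t$, teacher $t$ has discrepancy $A=\log\cosh(3/\beta)$, and the other two have $B=\log\cosh(2/\beta)>0$. Since $\log\cosh$ is convex and vanishes at zero, $A\ge3B/2$. Hence

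$$\pi_{\mathrm{KL}}(y)\propto\exp\Big(c\sum_ty_t\Big),\qquad c=\frac{3A-4B}{\beta(A+2B)}>0.$$

The identity $\sum_ju_j=-\sum_ty_t$ gives the stated form. Each objective has mean $0$ under $\pi_0$, mean $-\tanh c$ under KL-MOPD, and mean $\tanh(1/(3\beta))$ under vanilla MOPD. ∎

*Proof of Theorem 4.2.* (i) By orthogonality of the increments,

$$\sum_t\langle X_{j,t},X_{k,t}\rangle=\mathbb E_x\mathrm{Cov}_{\pi_0(\cdot|x)}(u_j,u_k).$$

Hence $\sum_tV_t=\mathcal V$ and $\sum_tQ_t=(1-1/m)\mathcal V$. Lemma A.1 and Theorem 3.1 give

$$\beta\big(J(\pi_{\mathrm{KL}})-J(\pi_0)\big)=\mathcal V-\beta G(\mathrm{KL})+O(1/\beta)\ge\big(1-K_m(1-1/m)\big)\mathcal V-O(1/\beta).$$

The claim follows from $K_m(1-1/m)=\sqrt{m-1}/2$.

(ii) **Constructing the Catalog.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. Put $H=I-\frac2m\mathbf 1\mathbf 1^\top$ and $\zeta=H\xi$. The matrix $H$ is symmetric and orthogonal, so $\zeta$ is also standard Gaussian and $\xi=H\zeta$.

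Let $\psi$ round a real number to the nearest point of $\{i/N:i\in\mathbb Z,\ |i|\le N^2\}$. Take one request. Let $\pi_0$ be the law of the $2m$ tokens

$$\psi(\xi_1),\dots,\psi(\xi_m),\psi(\zeta_1),\dots,\psi(\zeta_m),$$

and let the catalog be its finite support. The objectives $u_j=\psi(\xi_j)$ are bounded, nonconstant and independent.

**First Order.** List the tokens as above. Teacher $j$ differs from $\pi_0$ only at position $j$, where KL-MOPD gives it weight one. Thus $u_j$ has the same law under the student as under teacher $j$.

**Second Order.** List $\psi(\zeta_1),\dots,\psi(\zeta_m)$ first. The function $\tilde u_j=\sum_{t\le m}H_{jt}\psi(\zeta_t)$ has increments $H_{jt}\psi(\zeta_t)$ for $t\le m$ and zero afterwards. As $N\to\infty$, both $u_j$ and $\tilde u_j$ converge to $\xi_j$ in $L^2$. Since taking an increment is an orthogonal projection,

$$\langle X_{j,t},X_{k,t}\rangle\to\begin{cases}H_{jt}H_{kt},&t\le m,\\0,&t>m.\end{cases}$$

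For fixed $N$, Lemma A.1 gives

$$\lim_{\beta\to\infty}\beta\big(\mathbb E_{\pi_{\mathrm{KL}}}[u_k]-\mathbb E_0[u_k]\big)=\sum_{t:V_t>0}\sum_j\frac{v_{j,t}}{V_t}\langle X_{j,t},X_{k,t}\rangle.$$

The columns of $H$ have unit norm, and its rows sum to $-1$. As $N\to\infty$, the right side therefore tends to

$$\sum_{t\le m}H_{kt}\sum_jH_{jt}^3=-\Big(1-\frac6m+\frac4{m^2}\Big),$$

which is negative for $m\ge6$. Fix $N$ large enough that all $m$ limits in $\beta$ are negative. Then, for all sufficiently large $\beta$, every objective is strictly lower under KL-MOPD than under $\pi_0$. ∎
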